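# Voting Rules that Guarantee Popular Matchings in the Many-to-Many Setting with Lower Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bipartite many-to-many matching in which a vertex may have any family of admissible partner sets and may cast any real number of votes between two of them. We require only that its votes for a change and for the reverse change have a nonnegative sum. We determine exactly which collections of such voters guarantee a popular matching in every feasible market, when the market may also contain unit-capacity vertices with strict lists and lower quota zero or one. There are precisely two maximal collections. Each is defined by a substitutes condition, and one proposal algorithm serves both.

For voters with a fixed number of partners, the two collections coincide and are described by three axioms: a parity rule, the exchange axiom of valuated matroids, and a bound by seat-by-seat comparison. For these voters, the correspondence functions used in the literature thus mark the exact limit of existence. For every such voter that violates an axiom, deciding whether a market containing copies of it has a popular matching is NP-hard.

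## 1. Introduction

We study how agents with several partners may vote if a majority winner among matchings is to exist. In course allocation and in the assignment of doctors to hospitals, both sides have preferences and both may have minimum requirements. Stable matchings need not meet these requirements. Nasre, Nimbhorkar, Ranjan and Sarkar [1] showed that *popularity* is compatible with them. Among the *critical* matchings, which leave the fewest lower-quota positions empty, there is always one that loses no head-to-head election.

Their theorem rests on a particular way of voting. To compare its current edge set $X$ with a set $Y$, a vertex pads the smaller of $X\setminus Y$ and $Y\setminus X$ with a worst option $\bot$. It then pairs the two sets by a bijection, called a *correspondence*, and casts one vote per pair according to a strict list.

Other rules are just as natural. A hospital could cast a single vote, weigh its votes by intensity, or let its opinion of one doctor depend on the rest of its staff. We ask which rules preserve the existence of popular matchings.

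**Definition 1 (Voter).** A *voter* consists of a finite set $E$ of edges, a nonempty family $\mathcal F\subseteq 2^E$ of *admissible* sets, and real numbers $w(X\to Y)$ for $X,Y\in\mathcal F$, such that $w(X\to X)=0$ and
$$w(X\to Y)+w(Y\to X)\ge 0. \tag{1}$$
The voter has *fixed size* if all its admissible sets have the same cardinality.

The number $w(X\to Y)$ is the net vote for replacing $X$ by $Y$. Antisymmetric votes satisfy (1). So does the maximum of the vote over all correspondences, which expresses the requirement in [1] that a matching be undefeated under every correspondence.

An *ordinary* voter has a strict list and upper quota one, and casts one vote for the outcome it prefers. It is *forced* if its lower quota is one. It is *optional* if its lower quota is zero, and then it ranks being unmatched last.

**Popularity:** A *market* is a bipartite multigraph $G=(\mathcal A\cup\mathcal B,E)$ with a voter on the edges at each vertex. For $M\subseteq E$, let $M(v)$ be the set of edges of $M$ at $v$. We call $M$ a *feasible matching* if every $M(v)$ is admissible, and we call the market feasible if it has such a matching. For feasible $M$ and $N$, let
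$$\Delta(M\to N)=\sum_v w_v\big(M(v)\to N(v)\big).$$

**Definition 2 (Popular matching, safe collection).** A feasible matching $M$ is *popular* if $\Delta(M\to N)\le0$ for every feasible $N$. For a collection $\Gamma$ of voters, a *$\Gamma$-market* is one in which every vertex is ordinary or a copy of a member of $\Gamma$. We call $\Gamma$ *safe* if every feasible $\Gamma$-market has a popular matching. A voter $V$ is safe if $\{V\}$ is safe.

There is no money in this model, but the answer is stated in terms of prices. Write $t(X)=\sum_{e\in X}t_e$, and let $\chi_X$ be the incidence vector of $X$. An integer vector has *parity* $\epsilon\in\{0,1\}$ if all its entries are congruent to $\epsilon$ modulo 2.

**Definition 3 (The classes $\mathcal C_0$ and $\mathcal C_1$).** A set $X\in\mathcal F$ is *firm* at prices $t$ if
$$w(X\to Y)+|Y\setminus X|\le t(Y)-t(X)\qquad\text{for all }Y\in\mathcal F. \tag{2}$$
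At most one set is firm at $t$ (Lemma 5), and we denote it by $D(t)$. A voter belongs to $\mathcal C_\epsilon$ if

- (i) $D(t)$ exists for every $t$ of parity $\epsilon$, and
- (ii) $D(t)\setminus\{i\}\subseteq D(t+2\chi_i)$ for every such $t$ and every edge $i$.

For example, take a voter with one edge that casts $\gamma$ votes for gaining it and $-\gamma$ votes for losing it. It has no firm set exactly when $\gamma<t<\gamma+1$. So it lies in $\mathcal C_0\setminus\mathcal C_1$ for $\gamma=1/2$, and in $\mathcal C_1\setminus\mathcal C_0$ for $\gamma=3/2$.

**Our results:** The main theorem says that these are the only two maximal safe collections.

**Theorem 1.** *A collection $\Gamma$ of voters is safe if and only if $\Gamma\subseteq\mathcal C_0$ or $\Gamma\subseteq\mathcal C_1$. If $\Gamma$ is not safe, then some feasible $\Gamma$-market with at most two non-ordinary vertices has no popular matching.*

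For fixed-size voters the condition can be stated without prices. Call two admissible sets *adjacent* if they have the form $X$ and $X-i+j$.

**Theorem 2.** *A fixed-size voter is safe if and only if it satisfies the following axioms.*

- **(A1)** *For adjacent $X,Y$, the vote $w(X\to Y)$ is an odd integer and equals $-w(Y\to X)$. For pairwise adjacent $X,Y,Z$, we have $w(X\to Y)+w(Y\to Z)+w(Z\to X)=\pm1$.*
- **(A2)** *For $X,Y\in\mathcal F$ and $i\in X\setminus Y$, there is $j\in Y\setminus X$ such that $X-i+j$ and $Y-j+i$ are admissible and*
$$w(X\to X-i+j)+w(Y\to Y-j+i)\ge0.$$
- **(A3)** *For $X,Y\in\mathcal F$, there is a bijection $\sigma:X\setminus Y\to Y\setminus X$ such that every $X-i+\sigma(i)$ is admissible and*
$$w(X\to Y)\le\sum_{i\in X\setminus Y}w\big(X\to X-i+\sigma(i)\big).$$

The same axioms determine the computational complexity.

**Theorem 3.** *Fix a finite collection $\Gamma$ of fixed-size voters. If all its members satisfy (A1)–(A3), then a popular matching of any feasible $\Gamma$-market can be computed in polynomial time. Otherwise it is NP-hard to decide whether a feasible $\Gamma$-market has a popular matching, even when all non-ordinary vertices are on one side.*

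Votes on single replacements that follow a strict list satisfy (A1) and (A2) when all $q$-sets are admissible. Theorem 2 therefore gives a converse to the existence theorem of [1].

**Corollary 4.** *Suppose that a voter admits exactly the sets of $q$ edges and casts one vote on each single replacement according to a strict list. It is safe if and only if no vote $w(X\to Y)$ exceeds the largest vote given by a correspondence. For antisymmetric $w$, this means that every vote lies between the smallest and the largest correspondence vote.*

Thus a two-seat hospital with list $1\succ2\succ3\succ4$ must cast at least two votes against replacing $\{1,2\}$ by $\{3,4\}$. No rule that limits it to one vote is safe.

Theorem 2 also gives existence for voters that have no list. Let the hospital rank pairs as $12\succ14\succ13\succ23\succ24\succ34$ and cast one vote on each single replacement. On a double replacement, let it cast the larger of the two sums in (A3). Only the comparison between 3 and 4 depends on the other doctor. Conditions (1) and (A2) follow by choosing exchanges that avoid this comparison, so the hospital is safe.

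**Challenges with arbitrary voters:** Popularity is usually analyzed through the dual of a linear program. An arbitrary voter gives no such program, so a popular matching need not come with prices. We have to extract prices from the bare assumption that popular matchings exist.

The main tool is a surrounding market of ordinary voters. It gives a challenger one extra vote for each exchange, through edges that no popular matching can use. This produces the term $|Y\setminus X|$ in (2). Our constructions use lower quotas throughout, and we make no necessity claim for markets without them.

**Related work:** Gärdenfors [2] introduced popularity and observed that the stable matchings of Gale and Shapley [3] are popular. Voting by pairing partners is due to Brandl and Kavitha [4] and to Nasre and Rawat [5]. Lower quotas were treated in [6, 7, 1], using the levels introduced by Kavitha [8]. The closest existence results concern ordered matroids, again with votes defined by pairings. They are due to Kamiyama [9], to Csáji, Király and Yokoi [10], and to Csáji, Király, Takazawa and Yokoi [11]. All of these give sufficient conditions.

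Non-existence and hardness are known for particular rules, even without lower quotas. These include ties [12], weighted voters [13] and a single lexicographic vote [10]. We know of no earlier necessary and sufficient condition on voting rules.

Theorem 1 is modeled on the theory of competitive equilibrium, where gross substitutes guarantee existence [14] and form a maximal domain [15]. Our algorithm combines the price adjustment of [14] with the monotone fixed-point method of Fleiner [16]. The two parities generalize the even and odd dual certificates of stable and dominant matchings (see [17]).

When $w(X\to Y)=u(Y)-u(X)$, axiom (A2) defines the valuated matroids of Dress and Wenzel [18], and (A3) is Murota's upper-bound lemma [19]. In that setting, Fujishige and Yang [20] established the link between exchange and substitutes. For votes $\pm1$, (A2) is a form of the ordinal exchange conditions in [21, 22].

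## 2. Our algorithm

This section proves that $\mathcal C_0$ and $\mathcal C_1$ are safe. Each edge has a price for its $\mathcal A$-endpoint, which plays the role of a level. The $\mathcal A$-side proposes its firm sets, the $\mathcal B$-side answers at complementary prices, and rejected edges become more expensive. We first need two facts about firm sets.

**Lemma 5.** *At most one set is firm at $t$. If $X$ is firm at $t$ and $Y\ne X$ is firm at $t+2\chi_i$, then $i\in X\setminus Y$ and $|X\triangle Y|\le2$.*

*Proof.* Let $X$ be firm at $t$ and $Y$ at $t'$. Adding the two inequalities (2) and using (1) gives $|X\triangle Y|\le\langle t'-t,\chi_X-\chi_Y\rangle$. Both claims follow. ∎

A *list voter* has a strict list, quotas $q^-\le q^+$, and integer seat values $k_1\ge k_2\ge\cdots$. It admits the sets $X$ with $q^-\le|X|\le q^+$. Put $u(X)=k_1+\dots+k_{|X|}$. Its vote $w(X\to Y)$ is the largest correspondence vote plus $2u(Y)-2u(X)$. Ordinary voters are list voters with zero seat values.

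**Lemma 6.** *For a list voter and even prices $t$, some admissible $X$ satisfies*
$$w(X\to Y)+\max\{|X\setminus Y|,|Y\setminus X|\}\le t(Y)-t(X)\quad\text{for all }Y\in\mathcal F. \tag{3}$$
*Consequently, list voters lie in $\mathcal C_0\cap\mathcal C_1$.*

*Proof.* Sort the edges by increasing price, breaking ties by preference. Take the first $q^-$ edges. Continue taking the $r$-th edge as long as it exists, $r\le q^+$, and its price is at most $2k_r$. Let $X$ be the resulting prefix.

A correspondence between $X$ and $Y$ has $\max\{|X\setminus Y|,|Y\setminus X|\}$ pairs. Assign the seats gained or lost to the pairs containing $\bot$. It suffices to show that the contribution of each pair, plus one, is at most its price difference.

- For a pair $(i,j)$, either $t_j-t_i\ge2$, or $t_j=t_i$ and the vote is $-1$.
- For a pair $(\bot,j)$ with seat $r>|X|$, we have $|X|<q^+$. Hence $t_j\ge2k_{|X|+1}+2\ge(1+2k_r)+1$.
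- For a pair $(i,\bot)$ with seat $r\le|X|$, we have $|X|>q^-$. Hence $-t_i\ge-2k_{|X|}\ge(-1-2k_r)+1$.

This proves (3), which shows that $X$ is firm both at $t$ and at $t+\mathbf 1$. Adding (3) at $t$ and at $t+2\chi_i$ shows that at most one edge is dropped between these prices. By Lemma 5, that edge is $i$. So condition (ii) holds for both parities. ∎

Consider a feasible market with $m$ edges whose voters all lie in $\mathcal C_\epsilon$. Let $W\ge\sum_v\max|w_v|$, and let $L>W+2m$ be an integer of parity $\epsilon$. Write $D_{\mathcal A}(t)$ and $D_{\mathcal B}(t)$ for the unions of the firm sets on the two sides.

> **Algorithm 1.**
> 1. Set $t_e=-L$ for every edge $e$.
> 2. Compute $X=D_{\mathcal A}(t)$, then $s=2\cdot\mathbf 1-t-2\chi_X$, then $Y=D_{\mathcal B}(s)$.
> 3. Let $t'$ be $t+2\chi_X-2\chi_Y$, with each entry truncated to $[-L,L]$.
> 4. If $t'=t$, return $X$. Otherwise set $t=t'$ and go to Step 2.

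**Lemma 7.** *Algorithm 1 returns a popular matching within $mL+1$ rounds.*

*Proof.* All prices have parity $\epsilon$. By condition (ii), the maps $\Phi_{\mathcal A}(t)=t+2\chi_{D_{\mathcal A}(t)}$ and $\Phi_{\mathcal B}(t)=t+2\chi_{D_{\mathcal B}(t)}$ are order-preserving. Since
$$t+2\chi_X-2\chi_Y=2\cdot\mathbf 1-\Phi_{\mathcal B}\big(2\cdot\mathbf 1-\Phi_{\mathcal A}(t)\big),$$
the map $t\mapsto t'$ is order-preserving too. The iteration starts at the least vector, so prices never decrease. Each price increases at most $L$ times, which bounds the number of rounds.

At termination, $t_e=L$ on $X\setminus Y$ and $t_e=-L$ on $Y\setminus X$. Let $N$ be feasible, and put
$$S=\sum_{a\in\mathcal A}w_a(X(a)\to N(a))+\sum_{b\in\mathcal B}w_b(Y(b)\to N(b)).$$
Summing (2) over all vertices gives
$$\begin{aligned}S+|N\setminus X|+|N\setminus Y|&\le t(N)-t(X)+s(N)-s(Y)\\&=2|N\setminus X|-2|Y\setminus X|-L\,|X\triangle Y|.\end{aligned} \tag{4}$$
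As $S\ge-W$, the choice of $L$ forces $X=Y$. So $X$ is feasible, and (4) becomes $\Delta(X\to N)\le0$. ∎

Lemmas 6 and 7 prove the sufficiency in Theorem 1. For a fixed finite $\Gamma$, we can take $L$ linear in the size of the market, and the algorithm runs in polynomial time.

**Critical matchings.** The existence and Rural Hospitals theorems of [1] are special cases. Make every vertex a list voter with $q^-=0$. Give the seats up to its desired lower quota the value $m+1$, and the other seats the value zero. Correspondence votes total at most $2m$ in absolute value. Hence the popular matchings of this market are exactly the popular critical matchings.

Run the algorithm with $\epsilon=1$. At odd prices, (3) strengthens (2) by $\max\{0,|Y|-|X|\}$. The output $M$ therefore satisfies
$$\Delta(M\to N)\le-\sum_v\max\{0,|N(v)|-|M(v)|\}.$$
If $N$ is popular, then $\Delta(M\to N)\ge0$ by (1), and so $|N(v)|\le|M(v)|$ for all $v$. Thus $M$ is a largest popular critical matching, and all largest ones have the same degrees.

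## 3. Test markets and necessity

We now turn a voter outside $\mathcal C_0$ and a voter outside $\mathcal C_1$ into a market without a popular matching. From here on we write
$$w^t(X\to Y)=w(X\to Y)-t(Y)+t(X).$$
These votes also satisfy (1).

### 3.1 Bonuses and one-ended edges

An edge with *bonus* $c$ adds $c$ to $\Delta(M\to N)$ if it lies in $N\setminus M$, and adds $-c$ if it lies in $M\setminus N$. We also allow edges with only one endpoint. Such an edge is *fixed* if it is required to be used or required to be unused, and *loose* if its use is unrestricted.

**Lemma 8.** *Even bonuses, loose edges with integer bonuses, and fixed edges can be simulated by adding ordinary voters. The simulation gives a bijection between feasible matchings that preserves $\Delta$.*

*Proof.* Replace an edge $ab$ by a path $a,b',a',b$ with forced inner vertices. A feasible matching uses either both outer edges or the middle edge. The two new lists can be chosen to give the outer edges a total vote of $-2$, $0$ or $2$. Repeating this gives any even bonus. The same operation removes parallel edges.

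Ending an edge at an optional vertex of degree one gives a loose edge with bonus $1$. Hence all odd bonuses are available on loose edges. Next, end an edge $e$ at a forced vertex that prefers $e$ to its only other edge, a loose edge with odd bonus $c$. This gives $e$ the even bonus $1-c$.

To require an edge, end it at a forced vertex of degree one. To forbid an edge, end it at a forced vertex whose other edge is required. ∎

### 3.2 Obstructions

An *open market* has a set $T$ of one-ended edges, called *terminals*, whose second endpoints will be supplied later. Given prices $p$ on $T$, define the *score* of a move between feasible matchings $P$ and $Q$ as
$$\Delta(P\to Q)+\sum_{e\in T\cap(Q\setminus P)}(1-p_e)+\sum_{e\in T\cap(P\setminus Q)}p_e.$$
A feasible open market is an *$\epsilon$-obstruction* if, for some $p$ of parity $\epsilon$, every feasible matching has a move of positive score.

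**Lemma 9.** *If $V\notin\mathcal C_\epsilon$, then there is an $\epsilon$-obstruction whose only non-ordinary vertex is one copy of $V$. It can be chosen with all terminals at $\mathcal B$-vertices and with $p=\epsilon\mathbf 1$.*

*Proof.* Place $V$ in $\mathcal B$. If condition (i) fails at $t$, make all its edges terminals and take $p=t$. The violations of (2) are the required moves.

Otherwise (ii) fails. By Lemma 5, there are $t$ of parity $\epsilon$, a set $S$ and distinct edges $i,k\notin S$ with $D(t)=S+i+k$ and $D(t+2\chi_i)=S$. Fix all other edges according to $S$. Denote the four sets between $S$ and $S+i+k$ by $\emptyset,i,k,ik$. Apply (2) to the two firm sets and then use (1). Whenever the sets involved are admissible, we get
$$w^t(\emptyset\to ik)\ge0,\quad w^t(i\to ik)\ge0,\quad w^t(ik\to\emptyset)\ge0,\quad w^t(k\to\emptyset)\ge1. \tag{5}$$

We use $V$ as one side of the cyclic roommates triangle of [3]. End $i$ and $k$ at forced vertices $a_i,a_k\in\mathcal A$. Join these to a forced vertex $b\in\mathcal B$ by edges $f_i$ and $f_k$. Give each new vertex a terminal, with lists
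$$a_k:\ k\succ f_k\succ\tau_k,\qquad b:\ f_k\succ f_i\succ\tau_b,\qquad a_i:\ f_i\succ i\succ\tau_i.$$
Give $i$ and $k$ the even bonuses $\epsilon-t_i$ and $\epsilon-t_k$. Price $\tau_i,\tau_k,\tau_b$ at $-\epsilon,-\epsilon,\epsilon$.

The incidence vector $x$ of any feasible matching satisfies $x_i+x_k+x_{\tau_i}+x_{\tau_k}-x_{\tau_b}=1$. So the terms involving $\epsilon$ cancel. The score of a move equals $w^t$, plus the votes of the three new vertices, plus the number of newly used terminals. In particular, a vertex that moves to its terminal contributes zero.

The table lists every possible matching by its edges among $i,k,f_i,f_k$. The bounds follow from (5).

| $P$ | $Q$ | score at least |
|---|---|---|
| $\{k\}$ or $\{k,f_i\}$ | $P-k$ | 1 |
| $\{i\}$ or $\{i,f_k\}$ | $\{i,k\}$ | 1 |
| $\{i,k\}$ | $\{f_i\}$ | 2 |
| $\{f_k\}$ | $\{i,k\}$ | 2 |
| $\emptyset$ or $\{f_i\}$ | $\{f_k\}$ | 2 |

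It remains to normalize the obstruction. If a terminal $\tau$ is at an $\mathcal A$-vertex, end it at a forced $\mathcal B$-vertex with list $\tau\succ\tau'$. Here $\tau'$ is a new terminal of price $-p_\tau$. Gaining $\tau$ still contributes $1-p_\tau$, and losing it still contributes $p_\tau$. Finally, give every terminal $e$ the even bonus $\epsilon-p_e$ and reset its price to $\epsilon$. No score changes. ∎

### 3.3 Construction of the test market

**Lemma 10.** *Let $H$ be a feasible open market whose terminals $T$ are all at $\mathcal B$-vertices. Suppose that for every feasible $P$ there are feasible $Q$ and $Q'$ with*
$$\Delta(P\to Q)+|T\cap(Q\setminus P)|>0,\qquad \Delta(P\to Q')+|T\cap(P\setminus Q')|>0. \tag{6}$$
*Then forced vertices and loose edges can be added to $H$ to obtain a feasible market $G(H)$ with no popular matching.*

*Proof.* Let $Z$ be a set of $2|T|$ *spare* indices. For every index $e\in T\cup Z$, create forced vertices $r_e\in\mathcal A$ and $g_e\in\mathcal B$, and add the following edges.

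- If $e\in T$, end the terminal $e$ at $r_e$. If $e\in Z$, give $r_e$ a loose edge, also called $e$, with bonus $0$.
- Give $r_e$ a loose edge $x_e$ with bonus $-1$, and give $g_e$ a loose edge $y_e$ with bonus $0$.
- Join every $r_i$ to every $g_j$. The edge $r_ig_j$ is a *cross edge* if $i\ne j$.

The lists are as follows, with cross edges in any order:
$$r_e:\ r_eg_e\succ x_e\succ\text{cross edges}\succ e,\qquad\quad g_e:\ y_e\succ\text{cross edges}\succ r_eg_e.$$
Call an index $e$ *on* if the edges $e$ and $y_e$ are used, and *off* if $r_eg_e$ is used. Any feasible matching of $H$ extends to $G(H)$ by turning on exactly the indices of its used terminals.

Suppose that $M$ is popular. If $M$ contains a cross edge $r_ig_j$, replace it by $x_i$ and $y_j$. Both endpoints vote for the change and the bonus is $-1$, so $M$ loses by one. Hence $M$ has no cross edge.

If $x_e\in M$, it follows that $y_e\in M$. Replace these two edges by $r_eg_e$. The two votes cancel and dropping $x_e$ gains one, so $M$ loses again. Therefore every index is on or off in $M$.

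We use two kinds of moves.

- *A single move* switches one index between on and off. The votes of $r_e$ and $g_e$ cancel, so its margin is $0$.
- *A paired move* takes an index $i$ that is on and an index $j$ that is off. It replaces the edges $i$ and $r_jg_j$ by $r_ig_j$ and $j$. Now $r_i$ and $g_j$ vote for it and $r_j$ votes against it, so its margin is $1$.

These margins exclude the contribution of $H$. Moves on disjoint sets of indices can be combined, and their margins add.

Let $P$ be the restriction of $M$ to $H$. Suppose that at least $|T|$ spare indices are on. Move from $P$ to $Q$, pairing each newly used terminal with its own spare index that is on. Handle the dropped terminals by single moves. The total margin is the first expression in (6).

Otherwise at least $|T|$ spare indices are off. Move from $P$ to $Q'$, pairing each dropped terminal with its own spare index that is off. Handle the newly used terminals by single moves. The total margin is the second expression in (6). In both cases $M$ loses, a contradiction. ∎

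*Proof of Theorem 1.* Sufficiency was proved in Section 2. Suppose that $\Gamma$ contains $V_0\notin\mathcal C_0$ and $V_1\notin\mathcal C_1$, possibly equal. Let $H_0$ and $H_1$ be the obstructions given by Lemma 9. At prices $\mathbf 0$ the score is the first expression in (6), and at prices $\mathbf 1$ it is the second. So the disjoint union of $H_0$ and $H_1$ satisfies (6): obtain $Q$ by moving in $H_0$, and $Q'$ by moving in $H_1$. Lemmas 10 and 8 give the required market. ∎

## 4. Voters of fixed size

For a fixed-size voter, adding a constant to all prices changes nothing, and condition (ii) follows from Lemma 5. So the two classes agree on such voters. By Theorem 1, a fixed-size voter is safe exactly when it has a firm set at every even price vector. All prices in this section are even.

### 4.1 The exchange axioms

Call $X\in\mathcal F$ a *local optimum* at $t$ if $w^t(X\to Y)<0$ for every adjacent $Y$. Every firm set is a local optimum.

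**Lemma 11.** *A fixed-size voter satisfying (A1)–(A3) is safe.*

*Proof.* The axioms carry over from $w$ to $w^t$. If $X$ is a local optimum, each single replacement has vote at most $-1$. Then (A3) gives $w^t(X\to Y)\le-|Y\setminus X|$, so $X$ is firm. It therefore suffices to find a local optimum at every $t$.

Any admissible set is a local optimum when the edges outside it are expensive enough. From such prices, any target can be reached, up to an additive constant, by raising one price at a time by 2.

So let $X$ be a local optimum, raise the price of $i$ by 2, and let $t$ be the new prices. If $i\notin X$, then $X$ remains a local optimum. Assume $i\in X$.

For adjacent sets, write $U\Rightarrow U'$ if $w^t(U\to U')>0$. By (A1), exactly one direction holds for each adjacent pair, and there is no directed triangle. Every arrow out of $X$ removes $i$.

Let $K$ consist of $X$ and all admissible sets $X-i+j$. These sets are pairwise adjacent, so some $Y\in K$ satisfies $U\Rightarrow Y$ for all other $U\in K$. We claim that $Y$ is a local optimum. This is clear if $Y=X$.

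Let $Y=X-i+j$, and suppose that $Y\Rightarrow Z=Y-k+l$. Then $k\ne j$, since $Z\notin K$. If $l=i$, then $Z=X-k+j$, and $X\Rightarrow Y\Rightarrow Z\Rightarrow X$ is a directed triangle. Hence $Z=X-i-k+j+l$ with four distinct edges.

Apply (A2) to $X$, $Z$ and $k$. Any replacement of $k$ in $X$ has a negative vote, so the accompanying replacement in $Z$ has a positive vote. That replacement is not $Z-l+k$, because this set is $Y$. Hence $U=Z-j+k=X-i+l$ is admissible and $Z\Rightarrow U$. Since $U\in K$, we get the directed triangle $Y\Rightarrow Z\Rightarrow U\Rightarrow Y$, a contradiction. ∎

**Lemma 12.** *A safe fixed-size voter satisfies (A1)–(A3).*

*Proof.* We *pin* an edge in or out by giving it price $-R$ or $R$. The even number $R$ is chosen last, much larger than all votes and all other prices under consideration. If some admissible set respects the pins, then (2) shows that $D(t)$ respects them.

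**Proof of (A1).** Let $X$ and $Y=X-i+j$ be adjacent. Pin $X\cap Y$ in and the edges outside $X\cup Y$ out, so that $D(t)\in\{X,Y\}$. Put $t_j=0$, and raise $t_i$ from very negative to very positive values. At some step, say from $c$ to $c+2$, the firm set changes from $X$ to $Y$. Thus
$$w(X\to Y)\le-c-1,\qquad w(Y\to X)\le c+1.$$
By (1), both are equalities. This proves the first assertion.

Three pairwise adjacent sets $X,Y,Z$ have the form $C+i,C+j,C+k$ or $C-i,C-j,C-k$. Pin all other edges accordingly, so that the firm set is one of the three. Their cyclic sum of votes is odd. If it is not $\pm1$, we may assume that it is at least $3$. Choose the prices of $i,j,k$ so that $w^t(X\to Y)=w^t(Y\to Z)=1$. Then $w^t(Z\to X)\ge1$, and none of the three sets is firm, a contradiction.

**Every local optimum is firm.** Let $X$ be a local optimum at $t$. Raise the prices outside $X$ until $X$ is firm. Then lower them back to $t$, one entry at a time in steps of 2. Throughout, $X$ is a local optimum.

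If the firm set ever changes, Lemma 5 shows that it first changes to a set $Y$ adjacent to $X$. At those prices $t'$ we have $w^{t'}(Y\to X)<0$ and $w^{t'}(X\to Y)<0$, contrary to (1). Hence $X=D(t)$.

For the two remaining axioms, fix $X,Y\in\mathcal F$. Pin $X\cap Y$ in and the edges outside $X\cup Y$ out.

**Proof of (A2).** Read the vote for an inadmissible set as $-\infty$. Suppose that (A2) fails at $i$. Finite votes between adjacent sets are odd. So for each $j\in Y\setminus X$ there is an even number $t_j$ with
$$w(X\to X-i+j)<t_j<-w(Y\to Y-j+i).$$
Put $t_i=0$. If the other edges of $X\setminus Y$ are pinned in, then $X$ is a local optimum, and hence firm. If they are pinned out, then $Y$ is a local optimum, and hence firm. So $i$ leaves the firm set while only the prices of other edges rise. This contradicts condition (ii).

**Proof of (A3).** For $i\in X\setminus Y$ and $j\in Y\setminus X$, put $c_{ij}=w(X\to X-i+j)+1$ if $X-i+j$ is admissible. Otherwise let $c_{ij}$ be a very negative even number.

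We use integral duality for the assignment problem [23, Chapter 17]. It states that a square integer matrix has integer row and column potentials that dominate every entry and whose total is the maximum weight of a bijection. Applied to $c/2$, it gives even prices and a bijection $\sigma$ with
$$t_j-t_i\ge c_{ij}\ \text{ for all }i,j,\qquad t(Y)-t(X)=\sum_i c_{i\sigma(i)}.$$
At these prices $X$ is a local optimum, so it is firm. Therefore
$$w(X\to Y)+|Y\setminus X|\le\sum_i c_{i\sigma(i)}.$$
If the artificial entries are negative enough, this inequality prevents $\sigma$ from using any of them. It is then exactly (A3). ∎

Lemmas 11 and 12 establish Theorem 2.

### 4.2 Hardness for every unsafe voter of fixed size

We first build an edge that challengers can use but popular matchings cannot. A *trap* is an open market with one terminal $\tau$ and the following properties.

- With $\tau$ fixed as unused, it has a popular matching.
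- With $\tau$ fixed as used, it is feasible but has no popular matching.

The *value* of a trap is $\min_P\max_Q\Delta(P\to Q)$. Here $P$ ranges over the popular matchings in the first case, and $Q$ over the feasible matchings containing $\tau$.

**Lemma 13.** *For every unsafe fixed-size voter $V$, there are $\alpha\in(0,1]$ and traps of values $\alpha$ and $\alpha+1$. They differ only in the bonuses of loose edges, and the only non-ordinary vertex in each is one copy of $V$.*

*Proof.* Choose even prices $t$ at which $V$ has no firm set. Let $H$ be a single vertex $h\in\mathcal B$ carrying $V$, with its edges $1,\dots,n$ as terminals and with bonuses $-t$. Every move gains as many terminals as it drops, so $H$ satisfies (6). Thus $G(H)$ has no popular matching.

Fix $X_0\in\mathcal F$. Replace each edge $e=hr_e$ by a path $h,a_e,b_e,r_e$ with forced inner vertices whose votes cancel. Keep the bonus of $e$ on $ha_e$. Add a last-ranked terminal $\tau_e$, placed at $b_e$ if $e\in X_0$ and at $a_e$ otherwise. Using $\tau_e$ forces $h$ to agree with $X_0$ on $e$.

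Let $G_\ell$ be the market in which $\tau_1,\dots,\tau_\ell$ are fixed as used and the others as unused. Each $G_\ell$ is feasible: give $X_0$ to $h$, and turn the indices on or off as needed.

The market $G_0$ has no popular matching. In $G_n$, the vertex $h$ always receives $X_0$, so it can be replaced by fixed edges. Hence $G_n$ has a popular matching by Lemmas 6–8. Choose $\ell$ such that $G_\ell$ has a popular matching and $G_{\ell-1}$ does not. Release $\tau_\ell$, and end it at a forced vertex whose other edge is a new terminal $\tau$. Since $\tau$ is used exactly when $\tau_\ell$ is not, the result is a trap.

Every vertex in this description has fixed size. Therefore the number of used one-ended edges at $\mathcal A$, minus the number at $\mathcal B$, is the same in all feasible matchings. Add an integer $c$ to the bonus of every loose edge at $\mathcal A$, and subtract $c$ at $\mathcal B$, leaving $\tau$ alone. This has the same effect on $\Delta$ as a bonus of $c$ or $-c$ on $\tau$, depending on the side of $\tau$. So the value can be shifted by any integer. ∎

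*Proof of Theorem 3.* The first assertion follows from Lemma 11 and Section 2. For the second, some $V\in\Gamma$ is unsafe by Theorem 2. Its traps have constant size. After renaming the sides if necessary, their terminals are at $\mathcal A$-vertices. We reduce from 3-SAT.

**Construction.** For each occurrence of a literal, create a *gate*. It has forced vertices $a\in\mathcal A$ and $b\in\mathcal B$, joined by two edges $e_0$ and $e_1$. Order the gates so that positive occurrences precede negative ones.

We connect the gates by blue and red edges. An edge from one gate to another joins the $a$ of the first to the $b$ of the second. A *source* is a private trap whose terminal ends at some $b$. It has value $\alpha$ if blue and $\alpha+1$ if red. A *sink* is a loose edge at some $a$. It has bonus $0$ if blue and $-1$ if red.

- For each clause, create a blue route from a source, through the gates of the clause in order, to a sink.
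- Give every positive gate a red source and every negative gate a red sink. Add a red edge from each positive gate to each negative gate of the same variable.

All edges between gates go forward in the order. The lists are as follows, in any order within a color:
$$b:\ e_1\succ\text{blue}\succ e_0\succ\text{red},\qquad\quad a:\ e_0\succ\text{red}\succ e_1\succ\text{blue}.$$
The market is feasible and has polynomial size. All copies of $V$ lie on one side.

**Candidates and challengers.** A popular matching uses no source, since otherwise it could be beaten inside that trap. Its restriction to each trap must be popular with the terminal unused. By induction along the order, every gate then uses $e_0$ or $e_1$. We call these its *states* $0$ and $1$.

In a challenger, each gate either keeps its state, switches its state, or has both vertices on colored edges. A switch has margin zero. The gates of the last kind form disjoint routes from sources to sinks. Conversely, every such route gives a challenger.

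For a gate on a route, take the votes of its two vertices. Add one if the route enters on red, and subtract one if it leaves on red. This gives the following adjusted votes.

| state | blue to blue | blue to red | red to blue | red to red |
|---|---|---|---|---|
| 0 | $0$ | $-1$ | $-1$ | $-2$ |
| 1 | $-2$ | $-1$ | $-1$ | $0$ |

Define the *weight* of a route as the value of its source, plus the votes of its gates, plus the bonus of its sink. The adjustments telescope, so the weight is $\alpha$ plus the sum of the adjusted votes. Since $0<\alpha\le1$, a route has positive weight in exactly two cases: it is entirely blue with all gates in state 0, or entirely red with all gates in state 1.

If some route has positive weight, the matching is beaten, because the challenger can obtain at least the value of the source inside its trap. If no route has positive weight, choose in every trap a matching $P$ that attains the value. A trap whose terminal is used by the challenger then contributes at most its value, and every other trap contributes at most zero. So the resulting matching is popular.

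Hence a popular matching exists if and only if the states can be chosen so that every clause has a gate in state 1 and no two complementary occurrences are both in state 1. This holds exactly when the formula is satisfiable. ∎

## 5. Conclusion

We determined all voting rules that guarantee a popular matching in feasible bipartite markets that may contain ordinary voters with lower quotas. They form two maximal classes. For voters with a fixed number of partners, safety is an exchange property, the correspondence bound is necessary, and every violation makes the existence problem NP-hard.

Two questions remain open. One is the complexity of the existence problem for unsafe collections of variable-size voters. The other is which further rules become safe when no vertex has a lower quota.

## References

[1] M. Nasre, P. Nimbhorkar, K. Ranjan, A. Sarkar. Popular critical matchings in the many-to-many setting. arXiv:2206.12394.

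[2] P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science* 20 (1975).

[3] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69 (1962).

[4] F. Brandl, T. Kavitha. Popular matchings with multiple partners. arXiv:1609.07531.

[5] M. Nasre, A. Rawat. Popularity in the generalized hospital residents setting. arXiv:1609.07650.

[6] M. Nasre, P. Nimbhorkar. Popular matching with lower quotas. arXiv:1704.07546.

[7] T. Kavitha. Matchings, critical nodes, and popular solutions. *FSTTCS* 2021.

[8] T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM Journal on Computing* 43 (2014).

[9] N. Kamiyama. Popular matchings with two-sided preference lists and matroid constraints. *Theoretical Computer Science* 809 (2020).

[10] G. Csáji, T. Király, Y. Yokoi. Solving the maximum popular matching problem with matroid constraints. *SIAM Journal on Discrete Mathematics* 38 (2024).

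[11] G. Csáji, T. Király, K. Takazawa, Y. Yokoi. Popular maximum-utility matchings with matroid constraints. arXiv:2407.09798.

[12] P. Biró, R. W. Irving, D. F. Manlove. Popular matchings in the marriage and roommates problems. *CIAC* 2010.

[13] K. Heeger, Á. Cseh. Popular matchings with weighted voters. arXiv:2110.05901.

[14] A. S. Kelso, V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50 (1982).

[15] F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87 (1999).

[16] T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research* 28 (2003).

[17] Y. Faenza, T. Kavitha, V. Powers, X. Zhang. Popular matchings and limits to tractability. *SODA* 2019.

[18] A. W. M. Dress, W. Wenzel. Valuated matroids. *Advances in Mathematics* 93 (1992).

[19] K. Murota. Valuated matroid intersection I: optimality criteria. *SIAM Journal on Discrete Mathematics* 9 (1996).

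[20] S. Fujishige, Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28 (2003).

[21] K. Murota, A. Shioura. Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization. *Discrete Applied Mathematics* 131 (2003).

[22] K. Yokote, I. E. Hafalir, F. Kojima, M. B. Yenmez. Rationalizing path-independent choice rules. Preprint, 2023.

[23] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
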